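\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{Cache-Aided Private Information Retrieval from Colluding Databases with Partially Known Per-Message Prefetching: Asymptotic Capacity and the Need for Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-round private information retrieval (PIR) of one of $K$ messages from $N$ replicated databases, any $T<N$ of which may collude. The user has prefetched from these databases a function of each message, of relative size $r$, so a coalition knows the part of the cache that it supplied. We show that the optimal normalized download cost equals $1-r$ for $r\ge \frac TN$, and tends to $\frac{(1-r)^2}{1-T/N}$ as $K\to\infty$ for $r\le \frac TN$. The converse allows nonlinear caches and nonlinear answers, provided that each cached function involves one message and the queries are independent of the message contents. For fixed $N$, $T$ and $r>0$, our bounds are within a factor $1+O(1/K^2)$. In particular, for $T=1$, the uncoded scheme of Wei, Banawan and Ulukus is asymptotically optimal. For $T\ge2$, coding becomes necessary: if disjoint sets of uncoded bits are prefetched from the databases, the cost exceeds $1-r$ for every $r<1$ and every $K\ge2$. For per-message caches that are unknown to all databases, we also find the asymptotic cost, and the exact ratio at which an uncoded cache reaches the cost $1-r$. This ratio is asymptotic to $T^2/N$ if $T/\sqrt N\to0$, and tends to $\frac12$ if $T/\sqrt N\to\infty$.
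\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, a user downloads one of $K$ messages from $N$ databases while hiding which one. Sun and Jafar showed that, if any $T$ databases may collude, the least download per desired bit is $\sum_{j<K}(T/N)^j$ \cite{SJ,SJT}. A natural way to reduce this cost is to fill a cache before the demand is known.

The value of the cache depends on what the databases know about it. For $T=1$, Tandon showed that a public cache holding a fraction $r$ of the library only scales the cost by $1-r$ \cite{Tandon}. Wei, Banawan and Ulukus obtained larger gains from an uncoded fraction $r$ of each message. They did so first for a cache unknown to the databases \cite{WBUu}, and then for a \emph{partially known} cache, where each database knows the part that it supplied \cite{WBUp}. Caches of entire messages are treated in \cite{Kadhe,CWJ,WBUpsi}, and linearly coded caches appear in \cite{Seo,Stark}. Secret hints are also used in cryptography, where the main concern is server computation \cite{CK,Yeo}.

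Our starting point is \cite{WBUp}. Its bounds meet for very small and for large $r$. In between, its gap guarantee is $\frac5{32}$, and that of \cite{WBUu} is $\frac16$. In both papers the gap is largest for many messages. This left two questions: how much a cache can save in a large library, and how much of the saving is lost when the cache comes from the databases themselves. The model of \cite{WBUp} raises a third question. Its scheme uses the bits supplied by one database to mask the queries sent to another, which fails if the two compare their records. Does any gain survive when databases pool what they saw in both phases?

We answer these questions for caches that hold an arbitrary function of each message separately.
\begin{enumerate}
\item For all $T<N$ and all $r$, we determine the optimal cost as $K\to\infty$, for both partially known and unknown caches (Theorems~\ref{thm:outer}--\ref{thm:gap}). No linearity is assumed. For $T=1$, the schemes of \cite{WBUu,WBUp} are asymptotically optimal, so coding within a message is asymptotically useless.
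\item Under collusion, coding is essential. The cost $1-r$ is that of non-private retrieval, and a partially known coded cache reaches it at $r=T/N$. A partially known uncoded cache reaches it for no $r<1$, as soon as $T\ge2$ (Theorem~\ref{thm:unc}).
\item For an unknown uncoded cache, we find the exact ratio at which the cost $1-r$ is reached (Theorem~\ref{thm:sqrt}). Its behavior changes at $T\approx\sqrt N$.
\end{enumerate}

The main new tool is in the converse. The inductions of \cite{WBUu,WBUp}, which extend that of \cite{SJ}, pay for the cached bits of all remaining messages each time that one message is decoded. We run the scheme on a lattice of overlapping libraries, so that one such payment serves $s$ decodings. If one formally sets $T=N$ with an unknown cache, the resulting inequality has the form of a known bound for linear exact-repair regenerating codes \cite{PK,EMT,Duursma}. Those works suggested the shape of our bound; their proofs use ranks and subspace intersections, which are not available for general random variables. Our scheme combines the multiplicities of \cite{WBUp} with the MDS-coded queries of \cite{SJT}. The extremal problem in Theorem~\ref{thm:sqrt} is that of approximate inclusion--exclusion, due to Linial and Nisan \cite{LN}. Related pairs of set systems are used in visual cryptography \cite{NaorShamir}.

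\section{System Model}

Let $K\ge2$, $1\le T<N$ and $\tau=T/N$, and write $[N]=\{1,\dots,N\}$. Each database stores the independent messages $W_1,\dots,W_K$, each uniform on $\{0,1\}^L$.

In the \emph{prefetching phase}, the user sends a random request $\HH_n$ to database $n$ and stores the replies $Z_{n,1},\dots,Z_{n,K}$. Here $Z_{n,k}$ is an arbitrary function of $(\HH_n,W_k)$. Let $\HH=\HH_{1:N}$, $Z_k=(Z_{1,k},\dots,Z_{N,k})$ and $Z=Z_{1:K}$. For the caching ratio $r\in[0,1]$, we require
\begin{align}
H(Z_k|\HH)\le rL,\qquad k\in[K].
\end{align}
We call this \emph{per-message} prefetching. It is \emph{uncoded} if, as in \cite{WBUp}, the $\HH_n$ are disjoint sets of bit positions, at most $rL$ per message in total, and the replies are the bits at these positions. The databases need not supply equal shares.

In the \emph{retrieval phase}, the user wants $W_\theta$ and sends random queries $Q_1,\dots,Q_N$. The law of $\HH$ does not depend on $\theta$. For every $\theta$, the tuple $V=(\HH,Q_{1:N})$ is independent of the messages. Database $n$ returns a bit string $A_n$, which is a function of $(Q_n,W_{1:K})$ and whose length is determined by $Q_n$. The reliability constraint is that, for every $\theta$,
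\begin{align}\label{rel}
H(W_\theta|A_{1:N},Z,V)\le\epsilon L.
\end{align}

The view of a coalition $J\subseteq[N]$ is $V_J=(\HH_J,Q_J)$ for \emph{partially known} prefetching. For \emph{unknown} prefetching, a trusted source serves the requests, and $V_J=Q_J$. The privacy constraint is that the law of $V_J$ does not depend on $\theta$ whenever $|J|\le T$. The joint law of $(V_J,A_J,W_{1:K})$ then does not depend on $\theta$ either.

The cost $D$ is the expected total length of the answers divided by $L$, so that $DL\ge\sum_nH(A_n|Q_n)$. Let $D^*(r)$ be the least limiting cost of a sequence of private schemes with $\epsilon\to0$. Let $D^*_{\rm u}(r)$ be the same quantity under uncoded prefetching. Since $H(W_\theta|Z,V)\ge(1-r)L$,
\begin{align}\label{trivial}
1-r\le D^*(r)\le D^*_{\rm u}(r).
\end{align}

To treat the two models together, let $\chi=1-\tau$ for partially known prefetching and $\chi=1$ for unknown prefetching. Define
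\begin{align}
\rho=\chi r,\qquad \kappa=(1-\tau)(1-r)+\rho=
\begin{cases}1-\tau,&\text{partially known},\\ 1-\tau+\tau r,&\text{unknown}.\end{cases}
\end{align}

We use Han's inequality \cite[Theorem 17.6.1]{CT} in the form
\begin{align}\label{han}
\avg_{|J|=t}H(X_J|C)\ge\frac tN H(X_{1:N}|C),
\end{align}
which holds for any discrete random variables $X_1,\dots,X_N,C$.

\section{Main Results}

As in \cite{WBUp}, an outer bound is an achievable cost and an inner bound is a converse. The first three theorems hold for both partially known and unknown per-message prefetching.

\begin{theorem}[Outer bound]\label{thm:outer}
Let $\nu=N/T$ and $\gamma=(1-\tau)/\chi$. For $0\le s\le K-1$, define
\begin{align}
L_s&=\gamma\binom{K-2}{s-1}+\sum_{t=s+1}^K\binom{K-1}{t-1}(\nu-1)^{t-s},\\
r_s&=\frac{\gamma}{L_s}\binom{K-2}{s-1},\qquad \bar D(r_s)=\frac1{L_s}\sum_{t=s+1}^K\binom Kt(\nu-1)^{t-s},
\end{align}
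where $\binom{K-2}{-1}=0$. Set $\bar D(1)=0$ and interpolate linearly. Then $D^*(r)\le\bar D(r)$.
\end{theorem}

The proof is in Section~\ref{sec:ach}. The ratios $r_s$ increase with $s$; see Section~\ref{sec:gap}. They run from $r_0=0$ to $r_{K-1}=r^\circ$, where
\begin{align}
r^\circ=\frac TN\quad\text{(partially known)},\qquad r^\circ=\frac T{N+T}\quad\text{(unknown)}.
\end{align}
Moreover, $\bar D(r)=1-r$ for $r\ge r^\circ$.

\begin{theorem}[Inner bound]\label{thm:inner}
For every integer $s\ge1$,
\begin{align}\label{lines}
D^*(r)\ge\frac{K\left[2s(1-r)-(K-1)\kappa\right]}{s(s+1)}.
\end{align}
Consequently,
\begin{align}\label{curve}
D^*(r)\ge\tilde D(r)=\frac{K(1-r)^2}{1-r+(K-1)\kappa}.
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:conv}. The next theorem, proved in Section~\ref{sec:gap}, compares the two bounds.

\begin{theorem}[Asymptotic capacity]\label{thm:gap}
For every $K\ge2$, $D^*(r)=1-r$ if and only if $r\ge r^\circ$. For $0\le r\le r^\circ$,
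\begin{align}\label{ratio}
1\le\frac{\bar D(r)}{\tilde D(r)}\le1+\min\left\{\frac{\tau}{(1-\tau)K},\ \frac{\tau}{(1-\tau)^3\rho^2K^2}\right\},
\end{align}
where the second term is read as $\infty$ at $r=0$. Hence, for $0\le r\le r^\circ$,
\begin{align}\label{limit}
\lim_{K\to\infty}D^*(r)=
\begin{cases}\dfrac{N(1-r)^2}{N-T},&\text{partially known},\\[3mm]
\dfrac{N(1-r)^2}{N-T+Tr},&\text{unknown}.\end{cases}
\end{align}
\end{theorem}

\begin{corollary}[No collusion]\label{cor:one}
For $T=1$, we have $\tilde D(r)\le D^*_{\rm u}(r)\le\bar D(r)$. Thus, \eqref{limit} also holds for uncoded prefetching.
\end{corollary}
\begin{Proof}
For $T=1$, the curve $\bar D$ is achieved with uncoded prefetching in \cite[Theorem 1]{WBUp} (partially known) and \cite[Theorem 1]{WBUu} (unknown). The lower bound follows from \eqref{trivial} and \eqref{curve}.
\end{Proof}

For example, the worst case in the gap analysis of \cite{WBUp} is $N=2$, $r=\frac18$, $K\to\infty$. There the cost was placed between $\frac{44}{32}$ and $\frac{49}{32}$. By Corollary~\ref{cor:one}, it is $\frac{49}{32}$.

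The corollary does not extend to $T\ge2$.

\begin{theorem}[Partially known uncoded prefetching]\label{thm:unc}
For partially known uncoded prefetching and every $K\ge2$,
\begin{align}
D^*_{\rm u}(r)\ge1-r+\left(\frac{(T-1)(1-r)}{2N}\right)^2.
\end{align}
In particular, if $T\ge2$ and $\frac TN\le r<1$, then $D^*_{\rm u}(r)-D^*(r)$ is at least a positive constant that does not depend on $K$.
\end{theorem}

For unknown caches, define the following minimum over real polynomials $P$:
\begin{align}\label{LP}
\Lambda=\min\Big\{\max_{w\in[N]}P(w):\ \deg P\le T,\ P(0)=0,\ P(w)\ge1\text{ for all }w\in[N]\Big\}.
\end{align}

\begin{theorem}[Unknown uncoded prefetching]\label{thm:sqrt}
For unknown uncoded prefetching and every $K\ge2$, $D^*_{\rm u}(r)=1-r$ if and only if $r\ge r^\circ_{\rm u}=\frac1{1+\Lambda}$. Furthermore,
\begin{align}\label{cheb}
\frac12\left(1-\frac1{\cosh(2T/\sqrt N)}\right)\le r^\circ_{\rm u}\le\min\left\{\frac{T^2}N,\frac12\right\}.
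\end{align}
\end{theorem}

By \eqref{cheb}, $r^\circ_{\rm u}\sim T^2/N$ if $T/\sqrt N\to0$, and $r^\circ_{\rm u}\to\frac12$ if $T/\sqrt N\to\infty$. Theorems~\ref{thm:unc} and \ref{thm:sqrt} are proved in Section~\ref{sec:unc}, and \eqref{cheb} is proved in the Appendix.

\section{Achievable Scheme}\label{sec:ach}

We regard each message as a vector over $\mathbb F_{2^b}$, with $b$ large enough for the MDS codes below to exist.

\subsection{Motivating Example: $K=2$, $N=3$, $T=2$, $r=\frac23$}

Let each message have $9$ symbols. Let $u_1,\dots,u_9$ be uniformly random linearly independent combinations of the symbols of $W_1$. Define $v_1,\dots,v_9$ from $W_2$ in the same way. Let $v'_1,v'_2,v'_3$ be the parities of $v_1,\dots,v_6$ under a systematic $[9,6]$ MDS code. The user retrieves $W_1$ as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
&DB1&DB2&DB3\\\hline
prefetching&$u_1,u_2,v_1,v_2$&$u_3,u_4,v_3,v_4$&$u_5,u_6,v_5,v_6$\\\hline
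retrieval&$u_7+v'_1$&$u_8+v'_2$&$u_9+v'_3$\\\hline
\end{tabular}
\end{center}
The cache determines the parities, so the cost is $\frac13=1-r$. Over the two phases, any two databases see six uniformly random independent combinations of each message. Privacy thus comes from one MDS code that spans both phases.

\subsection{General Scheme}

Take nonnegative integers $x_1,\dots,x_K$, not all zero, such that
\begin{align}
y_t=Tx_{t+1}-(N-T)x_t\ge0,\qquad1\le t\le K-1.
\end{align}
Scale them so that every $z_t=y_t/\chi$ is a multiple of $N$. Define
\begin{align}\label{sizes}
z=\sum_{t=1}^{K-1}\binom{K-2}{t-1}z_t,\qquad d=\sum_{t=1}^K\binom{K-1}{t-1}x_t,\qquad\ell=z+Nd.
\end{align}
Each message has $\ell$ symbols. For every nonempty $R\subseteq[K]$, each database has $x_{|R|}$ \emph{slots} of type $R$. For such a slot, the user sends one vector $g_k$ for each $k\in R$ and receives $\sum_{k\in R}\langle g_k,W_k\rangle$. Each message occurs in $d$ slots of each database. All the assignments below are made in a fixed order.

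\begin{enumerate}
\item \emph{Prefetching:} The user draws independent uniformly random invertible $\ell\times\ell$ matrices $G_1,\dots,G_K$. It caches the products of $W_k$ with the first $z$ rows of $G_k$, with $z/N$ rows in each request $\HH_n$.
\item \emph{Desired message:} The other $Nd$ rows of $G_\theta$ are assigned to the $Nd$ slots whose types contain $\theta$.
\item \emph{Undesired messages:} For each nonempty $R\subseteq[K]\setminus\{\theta\}$, with $t=|R|$, fix a systematic MDS code with $z_t+Nx_t$ information positions and $Nx_{t+1}$ parities. For each $k\in R$, fill the information positions with $z_t$ prefetched rows of $G_k$, equally many from each request, and with $Nx_t$ other rows of $G_k$. Assign these other rows to the slots of type $R$. Assign the parity vectors to the slots of type $R\cup\{\theta\}$. Different sets $R$ use disjoint rows of $G_k$. By \eqref{sizes}, this uses all $z$ prefetched rows and at most $Nd$ others.
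\end{enumerate}

\emph{Reliability:} All $k\in R$ use the same code, so the sum of their contributions is a codeword. Its information positions are known from the cache and from the slots of type $R$. The user therefore cancels the interference in the slots of type $R\cup\{\theta\}$. The slots of type $\{\theta\}$ have no interference. Together with the cache, this gives $G_\theta W_\theta$.

\emph{Privacy:} A coalition of size $T$ sees
\begin{align}
T(x_t+x_{t+1})+(1-\chi)z_t=Nx_t+z_t
\end{align}
positions of the code for $R$, which is exactly its dimension. Hence, for every $k$, desired or not, the list of vectors that it sees for $W_k$ equals $CG_k$ for a fixed matrix $C$ of full row rank. This list is uniform among the linearly independent lists of its length. The lists are independent across $k$, and their indexing by requests and slots does not depend on $\theta$.

\emph{Cost:} We have
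\begin{align}\label{cost}
r=\frac z\ell,\qquad D=\frac N\ell\sum_{t=1}^K\binom Ktx_t.
\end{align}
For corner $s$, take, up to scaling, $x_t=(\nu-1)^{t-s}$ for $t>s$ and $x_t=0$ otherwise. Then $z_t=0$ for $t\ne s$, and $z_s=N\gamma$ if $s\ge1$. This gives $(r_s,\bar D(r_s))$. The quantities $z$, $\ell$ and $D\ell$ are linear in $x$. Hence, nonnegative integer combinations of two adjacent corners give all rational points of the segment between them. Caching a part of each message outright gives the segment that ends at $(1,0)$. Irrational $r$ are approached from below. This proves Theorem~\ref{thm:outer}.

\section{Converse Proof}\label{sec:conv}

The case $r=1$ is trivial. Fix a private scheme with $\alpha=1-r-\epsilon>0$. In this section, $J$ ranges over the coalitions of size $T$. Let $Z_{J,k}=(Z_{n,k})_{n\in J}$ in the partially known model, and let $Z_{J,k}$ be constant in the unknown model. In both models, $Z_{J,k}$ is a function of $(V_J,W_k)$, and
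\begin{align}\label{hidden}
\avg_JH(Z_k|Z_{J,k},V)\le\rho L.
\end{align}
In the partially known model, \eqref{hidden} follows from \eqref{han}.

\subsection{Lattices of Libraries}

Fix integers $s,M\ge1$. For $0\le j\le K$, we define a system $\mathcal L_j$. It has one \emph{instance} $(i,c)$ for each site $i\in[M]^j$ and each \emph{layer} $c\in[s]$. For $j=0$, there is one site. Each instance uses one copy of each message, according to the following rule, in which $e_k$ is the $k$th unit vector.
\begin{itemize}
\item For $k\le j$, the copies $W_k[v]$ are indexed by $v\in\mathbb Z^j$, and instance $(i,c)$ uses $W_k[i+ce_k]$.
\item For $k>j$, every instance has its own copy of message $k$.
\end{itemize}
Unused copies are discarded. Distinct copies are independent, uniform, and independent of $V$. Every instance runs the scheme with the \emph{same} $V$, so each instance by itself is distributed as the original system. Note that a message $k\le j$ has only $M^{j-1}(M+s-1)$ copies, although there are $sM^j$ instances.

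We use the following notation in each system.
\begin{itemize}
\item $\bA^J_c$ denotes the answers of the databases in $J$ over all instances of layer $c$, and $\bA_c=\bA_c^{[N]}$.
\item $\bW_{k,c}$ denotes the copies of message $k$ used in layer $c$. $\bW_{>j}$ denotes all copies of the messages $j+1,\dots,K$.
\item $\bZ$ consists of $Z_k$ evaluated on every copy of message $k$, for all $k$. $\bZ_J$ is defined likewise from $Z_{J,k}$.
\end{itemize}
Define
\begin{align}
F_{j,c}(J)&=M^{-j}H\big(\bA^J_{1:c}\,\big|\,\bW_{>j},\bZ_J,V_J\big)&&\text{in }\mathcal L_j,\\
E_{j,c}(J)&=M^{-(j-1)}H\big(\bA^J_c\,\big|\,\bA^J_{1:c-1},\bW_{j,1:c-1},\bW_{>j},\bZ_J,V_J\big)&&\text{in }\mathcal L_{j-1}.
\end{align}
Let $F_{j,c}$ and $E_{j,c}$ be their averages over $J$. We have $F_{j,0}=F_{0,c}=0$.

Given the value of $V_J$, every variable in these definitions is a fixed function of the copies. Thus, $F_{j,c}(J)$ and $E_{j,c}(J)$ are expectations of fixed functions of $V_J$, and they do not depend on $\theta$. This is the only use of privacy in this section.

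\subsection{Two Lemmas}

\begin{lemma}[Slicing lemma]\label{lem:slice}
For $j\in[K]$ and $c\in[s]$,
\begin{align}
F_{j,c}\ge F_{j-1,c-1}+E_{j,c}.
\end{align}
\end{lemma}
\begin{Proof}
Fix $J$. For $a\in[M]$, let slice $a$ of $\mathcal L_j$ consist of the instances with $i_j=a$. Within a slice, the indices $i+ce_j$ are distinct, so each instance has its own copy of message $j$. Therefore a slice, with the copies that it uses, is isomorphic to $\mathcal L_{j-1}$. For $k\ne j$, no copy of message $k$ is used in two slices.

Expand $M^jF_{j,c}(J)$ by the chain rule over $a=1,\dots,M$. In term $a$, we condition on the answers in layers $1,\dots,c$ of the earlier slices. These involve only copies $W_j[v]$ with $v_j\le a+c-1$, whereas layer $c'$ of slice $a$ uses $v_j=a+c'$. Hence, the earlier answers are functions of $V_J$, of copies that slice $a$ does not use, and of the copies of message $j$ in layers $1,\dots,c-1$ of slice $a$.

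Conditioning on all these copies instead cannot increase term $a$. The copies not used in slice $a$ are independent of $V_J$ and of the copies used in it. They can therefore be dropped, together with their parts of $\bZ_J$. So term $a$ is at least the following quantity, evaluated in $\mathcal L_{j-1}$:
\begin{align}
&H\big(\bA^J_{1:c}\,\big|\,\bW_{j,1:c-1},\bW_{>j},\bZ_J,V_J\big)\notag\\
&\qquad=H\big(\bA^J_{1:c-1}\,\big|\,\bW_{j,1:c-1},\bW_{>j},\bZ_J,V_J\big)+M^{j-1}E_{j,c}(J)\\
&\qquad\ge M^{j-1}\big(F_{j-1,c-1}(J)+E_{j,c}(J)\big).
\end{align}
The last step conditions on the remaining copies of message $j$. Summing over $a$ and averaging over $J$ completes the proof.
\end{Proof}

In the next lemma, the term $\alpha L$ is gained $m$ times, while the cache is paid for once.

\begin{lemma}[Decoding lemma]\label{lem:dec}
Let $\rho'=\rho(1+s/M)$. For $j\in[K]$ and $m\in[s]$,
\begin{align}
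\frac1\tau\sum_{c=1}^mE_{j,c}\ge m\alpha L+F_{j-1,m}-(j-1)\rho'L.
\end{align}
\end{lemma}
\begin{Proof}
We work in $\mathcal L_{j-1}$ and take $\theta=j$. Let $C_c=(\bA_{1:c-1},\bW_{j,1:c-1},\bW_{>j},\bZ,V)$. Further conditioning, followed by \eqref{han}, gives
\begin{align}
\frac{M^{j-1}}\tau E_{j,c}&\ge\frac1\tau\avg_JH(\bA^J_c|C_c)\ge H(\bA_c|C_c)\\
&=H(\bW_{j,c}|C_c)-H(\bW_{j,c}|\bA_c,C_c)+H(\bA_c|\bW_{j,c},C_c).\label{three}
\end{align}
The $M^{j-1}$ copies in $\bW_{j,c}$ are used in no other layer, so they enter $C_c$ only through their own cached contents. The first term of \eqref{three} is thus at least $M^{j-1}(1-r)L$. The entropy subtracted from it is at most $M^{j-1}\epsilon L$, by \eqref{rel} applied to each instance of layer $c$. The last term is at least $H(\bA_c|\bA_{1:c-1},\bW_{>j-1},\bZ,V)$. Summing over $c$,
\begin{align}\label{summed}
\frac{M^{j-1}}\tau\sum_{c=1}^mE_{j,c}\ge M^{j-1}m\alpha L+H(\bA_{1:m}|\bW_{>j-1},\bZ,V).
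\end{align}

For each $J$, the last entropy is at least
\begin{align}\label{swap}
H(\bA^J_{1:m}|\bW_{>j-1},\bZ,V)\ge H(\bA^J_{1:m}|\bW_{>j-1},\bZ_J,V)-H(\bZ|\bW_{>j-1},\bZ_J,V).
\end{align}
The first term on the right equals $M^{j-1}F_{j-1,m}(J)$. Indeed, $V$ is independent of the copies, and the other variables in it are functions of $V_J$ and the copies. Only the messages $k\le j-1$ contribute to the second term, and each of them has at most $M^{j-1}(1+s/M)$ copies. By \eqref{hidden}, the average of this term over $J$ is at most $M^{j-1}(j-1)\rho'L$. Averaging \eqref{swap} and substituting in \eqref{summed} proves the lemma.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm:inner}}

Let $\Phi_{j,m}=\frac1{\tau L}\sum_{c=1}^mF_{j,c}$, so that $F_{j-1,m}=\tau L(\Phi_{j-1,m}-\Phi_{j-1,m-1})$. Sum Lemma~\ref{lem:slice} over $c\le m$ and apply Lemma~\ref{lem:dec}. For $j\in[K]$ and $m\in[s]$, we obtain
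\begin{align}\label{rec}
\Phi_{j,m}\ge(1-\tau)\Phi_{j-1,m-1}+\tau\Phi_{j-1,m}+m\alpha-(j-1)\rho'.
\end{align}
Let $\kappa'=(1-\tau)\alpha+\rho'$. We claim that, for $0\le j\le K$ and $0\le m\le s$,
\begin{align}\label{sol}
\Phi_{j,m}\ge jm\alpha-\binom j2\kappa'.
\end{align}
This holds if $j=0$ or $m=0$. Otherwise, by induction on $j$, the right side of \eqref{rec} is at least
\begin{align}
(j-1)\big(m-(1-\tau)\big)\alpha-\binom{j-1}2\kappa'+m\alpha-(j-1)\rho'=jm\alpha-\binom j2\kappa'.
\end{align}

On the other hand, subadditivity over instances and databases gives $F_{K,c}(J)\le c\sum_{n\in J}H(A_n|Q_n)$. Hence, $F_{K,c}\le c\tau DL$ and $\Phi_{K,s}\le\frac{s(s+1)}2D$. Combining this with \eqref{sol}, and letting $M\to\infty$ and then $\epsilon\to0$, proves \eqref{lines}.

Finally, let $\xi=(K-1)\kappa/(1-r)$ and $s=\lfloor\xi\rfloor+1$. Then
\begin{align}
(2s-\xi)(\xi+1)-s(s+1)=(s-\xi)(\xi+1-s)\ge0.
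\end{align}
So the right side of \eqref{lines} is at least $K(1-r)/(\xi+1)=\tilde D(r)$, which proves \eqref{curve}.

\section{Gap Analysis}\label{sec:gap}

We now prove Theorem~\ref{thm:gap}. For $r\ge r^\circ$, Theorem~\ref{thm:outer} and \eqref{trivial} give $D^*(r)=1-r$. For $r<r^\circ$, we have $\rho<\tau(1-r)$, so $\kappa<1-r$ and $\tilde D(r)>1-r$. Since \eqref{ratio} implies \eqref{limit}, it remains to prove \eqref{ratio}.

Consider the scheme of Section~\ref{sec:ach}, and set $x_0=0$ and $y_0=Tx_1$. Let $X$ be the number of messages in a uniformly random slot, and let $\bar X=\E X$. Thus, $p_t=\Pr(X=t)$ is proportional to $\binom Ktx_t$. For $t\in[K]$, define
\begin{align}\label{bt}
b_t=\tau tp_t-(1-\tau)(K-t+1)p_{t-1}=\frac K{D\ell}\binom{K-1}{t-1}y_{t-1}\ge0.
\end{align}
Shifting the index of summation shows that, for every function $\phi$,
\begin{align}\label{stein}
\sum_{t=1}^Kb_t\phi(t)=\E\big[\tau X\phi(X)-(1-\tau)(K-X)\phi(X+1)\big].
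\end{align}
From \eqref{sizes}, \eqref{cost} and \eqref{bt},
\begin{align}\label{moments}
1-r=\frac{D\bar X}K,\qquad\rho=\frac D{K(K-1)}\sum_t(t-1)b_t.
\end{align}

\begin{lemma}[The gap is a variance]\label{lem:var}
The scheme satisfies $D/\tilde D(r)=1+\Var(X)/\bar X^2$.
\end{lemma}
\begin{Proof}
With $\phi(t)=t-1$, \eqref{stein} gives $\sum_t(t-1)b_t=\E[X(X-1)]-(1-\tau)(K-1)\bar X$. By \eqref{moments}, $(K-1)\kappa=\frac DK\E[X(X-1)]$. Hence, $1-r+(K-1)\kappa=\frac DK\E X^2$, and $\tilde D(r)=D\bar X^2/\E X^2$.
\end{Proof}

Let $Y=X-(1-\tau)K$ and $\beta=\E Y$. Taking $\phi=1$ gives $\beta=\sum_tb_t>0$, so $\bar X>(1-\tau)K$.

At corner $s$, $X$ is a binomial $(K,1-\tau)$ variable conditioned on $X>s$, and only $b_{s+1}$ is nonzero. By \eqref{moments}, $\frac\rho{1-r}=\frac s{K-1}\big(1-\frac{(1-\tau)K}{\bar X}\big)$ there. Since $\bar X$ increases with $s$, so does $r_s$, as stated earlier.

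By continuity, it suffices to prove \eqref{ratio} at a rational point between the corners $s-1$ and $s$. There $D=\bar D(r)$, the excess $G=X-s$ is nonnegative, and $b_t=0$ unless $t\in\{s,s+1\}$. Taking $\phi(t)=t-s$ in \eqref{stein} gives
\begin{align}\label{v1}
\Var(X)+\beta\,\E G=\E[GY]=b_{s+1}+(1-\tau)(K-\bar X)\le\beta+(1-\tau)(K-\bar X)=\tau\bar X.
\end{align}
Thus, $\Var(X)/\bar X^2\le\tau/\bar X\le\frac\tau{(1-\tau)K}$.

Next, take $\phi(t)=(t-s)(t-s-1)$, for which the left side of \eqref{stein} vanishes. This gives
\begin{align}
\E[G^2Y]=\E\big[G\big(\tau X+(1-\tau)(K-X)\big)\big]\le K\,\E G.
\end{align}
Both $G^2$ and $Y$ increase with $X$ on $X\ge s$, so $\E[G^2Y]\ge\beta\,\E G^2$. Together with \eqref{v1}, this yields $\Var(X)\le\E G^2\le K\tau\bar X/\beta^2$. By \eqref{moments}, $\beta\ge K\rho/D\ge\rho\bar X$. Therefore, for $r>0$,
\begin{align}
\frac{\Var(X)}{\bar X^2}\le\frac{K\tau}{\rho^2\bar X^3}\le\frac\tau{(1-\tau)^3\rho^2K^2}.
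\end{align}
Lemma~\ref{lem:var} now gives \eqref{ratio}.

\section{Uncoded Prefetching under Collusion}\label{sec:unc}

The idea of both converses is that a coalition can see which bits its answers depend on. Since a nonlinear answer may depend slightly on every bit, we first need a robust notion of support.

\subsection{The Support of an Answer}

Fix a private scheme with uncoded prefetching, and let $\Delta=D-(1-r)+\epsilon$. Identify $[L]$ with the bit positions of $W_1$. Let $U\subseteq[L]$ be the set of uncached positions, so $|U|\ge(1-r)L$. For $J\subseteq[N]$ and $B\subseteq[L]$, define
\begin{align}
f_J(B)=H\big(A_J\,\big|\,W_{1,[L]\setminus B},W_{2:K}\big),
\end{align}
where the queries are held fixed at their realized values. Thus, $f_J$ is a random set function determined by $Q_J$.

The function $f_J$ is monotone, and $f_J(B)\le|B|$. It is also subadditive. To see this, take disjoint $B,B'$, and let $C$ consist of all message bits outside $B\cup B'$. Since the bits are independent,
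\begin{align}
f_J(B\cup B')-f_J(B')=I(A_J;W_{1,B}|C)\le I(A_J;W_{1,B}|C,W_{1,B'})=f_J(B).
\end{align}

Write $\E_\theta$ for expectation under the demand $\theta$. If $B\subseteq U$ is determined by $V$, the bits outside $B$ determine the cache. So \eqref{rel} gives
\begin{align}\label{des}
\E_1f_{[N]}(B)\ge\E_1|B|-\epsilon L.
\end{align}
For $\theta=2$, we have $DL\ge H(A_{1:N}|Z,V)\ge(1-r-\epsilon)L+H(A_J|W_{2:K},Z,V)$. That is,
\begin{align}\label{und}
\E_2f_J(U)\le\Delta L.
\end{align}

Fix $\delta>0$. Let $S_J$ be the first minimizer, in a fixed order, of $f_J([L]\setminus S)+\delta|S|$ over $S\subseteq[L]$. It is a function of $Q_J$. Such minimizers are standard in polymatroid theory \cite{Fujishige}.

\begin{lemma}[Support lemma]\label{lem:supp}
We have $f_J([L]\setminus S_J)\le\delta L$ and $\E_2|S_J\cap U|\le\Delta L/\delta$.
\end{lemma}
\begin{Proof}
Comparing $S_J$ with $[L]$ gives the first claim. Comparing $S_J$ with $S_J\setminus U$ gives
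\begin{align}
\delta|S_J\cap U|\le f_J\big(([L]\setminus S_J)\cup U\big)-f_J([L]\setminus S_J)\le f_J(U).
\end{align}
The second claim now follows from \eqref{und}.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm:unc}}

We may assume that $T\ge2$. Let $|J|=T-1$. The sets $\HH_n$ are disjoint, so
\begin{align}
|S_J\cap U|=|S_J|-\sum_{n=1}^N|S_J\cap\HH_n|.
\end{align}
The term $|S_J\cap\HH_n|$ is a function of the view of $J\cup\{n\}$, which has at most $T$ members. By privacy and Lemma~\ref{lem:supp},
\begin{align}
\E_1|S_J\cap U|=\E_2|S_J\cap U|\le\Delta L/\delta.
\end{align}
Also, $f_J(U)\le f_J([L]\setminus S_J)+|S_J\cap U|$. Using \eqref{des} and \eqref{han}, we get
\begin{align}
\frac{T-1}N(1-r-\epsilon)L\le\frac{T-1}N\E_1f_{[N]}(U)\le\avg_{|J|=T-1}\E_1f_J(U)\le\delta L+\frac{\Delta L}\delta.
\end{align}
The infimum of the right side over $\delta$ is $2\sqrt\Delta\,L$. Letting $\epsilon\to0$ proves the bound. The last claim of the theorem follows because $D^*(r)=1-r$ for $r\ge T/N$.

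\subsection{Proof of Theorem~\ref{thm:sqrt}}

\emph{Converse:} Let $S=\bigcup_nS_{\{n\}}$, and let $w(i)$ be the number of sets $S_{\{n\}}$ that contain the position $i$. Let $P$ attain \eqref{LP}. As $P(0)=0$, $P(w)$ is a linear combination of $\binom w1,\dots,\binom wT$. Hence, $\sum_iP(w(i))$ is a fixed linear combination of the numbers $|\bigcap_{n\in I}S_{\{n\}}|$ with $1\le|I|\le T$. By privacy, its expectation does not depend on $\theta$. Therefore,
\begin{align}\label{LNineq}
\E_1|S|\le\E_1\sum_iP(w(i))=\E_2\sum_iP(w(i))\le\Lambda\,\E_2|S|.
\end{align}

By Lemma~\ref{lem:supp}, $f_{[N]}(U\setminus S)\le\sum_nf_{\{n\}}([L]\setminus S_{\{n\}})\le N\delta L$. So \eqref{des} gives $\E_1|S|\ge(1-r-\epsilon-N\delta)L$. The same lemma gives $\E_2|S|\le rL+N\Delta L/\delta$. Substituting in \eqref{LNineq} and optimizing over $\delta$,
\begin{align}
1-(1+\Lambda)r-\epsilon\le2N\sqrt{\Lambda\Delta}.
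\end{align}
If $r<r^\circ_{\rm u}$, then $\Delta$ stays bounded away from zero as $\epsilon\to0$. Hence, $D^*_{\rm u}(r)>1-r$.

\emph{Achievability:} It suffices to treat $r=r^\circ_{\rm u}$, since additional memory can hold a separate part of each message. By linear programming duality applied to \eqref{LP}, there are rational $\mu_w,\mu'_w\ge0$, $w\in[N]$, with
\begin{align}\label{dual}
\sum_w\mu_w=\Lambda,\qquad\sum_w\mu'_w=1,\qquad\sum_w(\mu_w-\mu'_w)\binom wt=0\quad(1\le t\le T).
\end{align}
Let $L=\ell b$, where $\ell$ is chosen so that all the counts below are multiples of $N!$. Independently for each message, the user caches a uniformly random set of $rL$ bits. It groups the cached bits, and separately the uncached bits, uniformly at random into ordered $b$-tuples. These are the $\ell$ symbols of the message, regarded as elements of $\mathbb F_{2^b}$.

In the retrieval phase, each symbol gets a label $\sigma\subseteq[N]$, uniformly at random subject to the following counts.
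\begin{itemize}
\item In $W_\theta$, each nonempty $\sigma$ labels $r\ell\mu_{|\sigma|}/\binom N{|\sigma|}$ uncached symbols. Since $r\Lambda=1-r$, this covers all uncached symbols.
\item In every other message, each nonempty $\sigma$ labels $r\ell\mu'_{|\sigma|}/\binom N{|\sigma|}$ cached symbols. This covers all cached symbols.
\end{itemize}
The remaining symbols get the empty label. Database $n$ receives the sorted list of the symbols whose labels contain $n$. It returns $(1-r)\ell/N$ linear combinations of all of them, with independent uniform coefficients chosen by the user. The cost is $1-r$.

For privacy, let $1\le|I|\le T$. The number of symbols of $W_\theta$ whose labels contain $I$ is $r\ell\sum_w\mu_w\binom w{|I|}/\binom N{|I|}$. By \eqref{dual}, this number is the same for the other messages. By inclusion--exclusion, for $|J|\le T$, the number of symbols with any given value of $\sigma\cap J$ is also the same in all messages. Since the cached set is uniform, the grouping into symbols labeled by $\sigma\cap J$ is uniform among the groupings with these counts. The groupings are independent across messages. Hence, the law of $Q_J$ does not depend on $\theta$.

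For reliability, the user cancels all undesired symbols from its cache. This leaves a square linear system in the uncached symbols of $W_\theta$. Split the symbols with label $\sigma$ equally among the databases in $\sigma$. By symmetry, each database gets $(1-r)\ell/N$ symbols, so the random entries of the matrix contain a perfect matching. The determinant is thus a nonzero polynomial of degree at most $\ell$ in these entries. By the Schwartz--Zippel lemma, it vanishes with probability at most $\ell2^{-b}$. So \eqref{rel} holds with $\epsilon=\ell2^{-b}$, which tends to zero as $b\to\infty$.

\section{Comparisons among the Prefetching Models}

The table gives the smallest caching ratio at which the cost is $1-r$, so that privacy needs no extra download. Every entry is exact for all $K\ge2$.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
&unknown&partially known\\\hline
per-message coded&$T/(N+T)$&$T/N$\\\hline
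uncoded, $T=1$ \cite{WBUu,WBUp}&$1/(N+1)$&$1/N$\\\hline
uncoded, $T\ge2$&$1/(1+\Lambda)$&$1$\\\hline
\end{tabular}
\end{center}

Reference \cite{WBUp} asked for the loss caused by partial knowledge. For $r\le T/(N+T)$ and $K\to\infty$, \eqref{limit} shows that partial knowledge multiplies the cost by $1+\frac{Tr}{N-T}$. This holds for per-message coded caches, and also for uncoded caches if $T=1$. For uncoded caches with $T\ge2$, partial knowledge has a different effect: it moves the threshold in the table from at most $\frac12$ to $1$.

The restriction to per-message caches in Theorem~\ref{thm:inner} cannot be dropped. For $N=2$ and $T=1$, the user can prefetch the sum of a uniformly random subset of the messages from one database. It then asks the other database for the same sum with $W_\theta$ toggled, as in \cite{Chor}. This takes a fraction $1/K$ of the library as memory and has cost $1$, whereas $\tilde D(1/K)\to2$.

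\section{Conclusion}

For one-round PIR with per-message prefetching and any $T<N$ colluding databases, we determined the optimal download cost as $K\to\infty$, for partially known and for unknown caches, without assuming linearity. For fixed $N$, $T$ and $r>0$, the remaining relative gap is $O(1/K^2)$. Uncoded prefetching attains the limit without collusion, but it does not attain the whole curve once two databases collude. In each model, we found the exact caching ratio at which privacy needs no extra download. We have not determined the exact cost at finite $K$ for $r<r^\circ$, or the full tradeoff for uncoded prefetching with $T\ge2$.

\section{Appendix: Proof of \eqref{cheb}}

Both estimates use known polynomial arguments; see \cite{LN,NS}.

Let $\mathcal T$ be the Chebyshev polynomial of degree $T$, and let
\begin{align}
C=\mathcal T\left(\frac{N+1}{N-1}\right)=\cosh\left(T\ln\frac{\sqrt N+1}{\sqrt N-1}\right)\ge\cosh\frac{2T}{\sqrt N}.
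\end{align}
The polynomial $P(w)=\big(C-\mathcal T\big(\frac{N+1-2w}{N-1}\big)\big)/(C-1)$ vanishes at $0$, and it lies between $1$ and $\frac{C+1}{C-1}$ for $1\le w\le N$. Hence, $\Lambda\le\frac{C+1}{C-1}$, and $r^\circ_{\rm u}\ge\frac12(1-1/C)$.

For the upper bound, $\Lambda\ge1$ gives $r^\circ_{\rm u}\le\frac12$. Next, let $P$ attain \eqref{LP}, and let $c$ be the maximum of $|P'|$ on $[0,N]$. Since $P(1)-P(0)\ge1$, we have $c\ge1$. At the integers $0,\dots,N$, $P$ lies in $[0,\Lambda]$, so it lies in $[-c/2,\Lambda+c/2]$ on all of $[0,N]$. Markov's inequality states that a polynomial of degree at most $T$, whose range on $[0,N]$ has length at most $h$, satisfies $|P'|\le T^2h/N$ there. Thus, $c\le T^2(\Lambda+c)/N$. This gives $N/T^2\le\Lambda/c+1\le\Lambda+1$, that is, $r^\circ_{\rm u}\le T^2/N$.

\end{document}
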